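\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cut}{\mathrm{c}}
\newcommand{\hc}{\hat{\mathrm{c}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rej}{\operatorname{rej}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{\bf An intermediate phase for dynamic curing policies\\ on graphs with nearly maximal CutWidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an SIS epidemic on an $n$-node graph with degrees at most a constant $\Delta$. All nodes are initially infected, and a planner reallocates a fixed curing budget at every instant. When the CutWidth $W$ is linear in $n$, the optimal expected extinction time is known to be bounded for budgets a constant factor above $W$, and exponential for budgets that are a small enough fraction of $W$. We show that these two phases need not meet. For any $T(n)$ between constant and quasi-polynomial, we construct graphs of large constant degree whose optimal expected extinction time is $\Theta(T(n))$ on a whole interval of budgets, with endpoints in a constant ratio greater than one. Their CutWidth can be an arbitrarily large fraction of the asymptotic maximum $M=n\Delta/4$. We also show that on every bounded degree graph the transition lies, up to $o(n)$, between $W-(M-W)^2/W$ and $W$. The length of this window is asymptotically optimal as $W/M\to1$, with $\Delta$ chosen accordingly.
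\end{abstract}

\section{Introduction}

In the controlled SIS model, an infection crosses each edge of a known graph at unit rate, and a planner who observes the process divides a total curing rate $r$ among the nodes. Consider a graph with $n$ nodes, degrees at most a constant $\Delta$, and CutWidth $W$ proportional to $n$, with all nodes initially infected. Drakopoulos, Ozdaglar and Tsitsiklis proved that the optimal expected extinction time is bounded if $r\ge4W$ \cite{DOT14}, and exponential in $n$ if $r$ is a small enough multiple of $W$ \cite{DOT17}. The second result extends a bound of Borgs et al.\ for expanders \cite{BCGS}. Scaman, Kalogeratos and Vayatis lowered $4W$ to $(1+\eps)W$ \cite{SKV14}, and showed that the CutWidth determines the budget needed by policies that follow a fixed priority order \cite{SKV16}.

The paper \cite{DOT15} singles out the graphs whose CutWidth is near its largest possible value, as a case that a drift argument should settle. Its benchmark needs a correction. It measures $W$ against $n\Delta/2$, and its main theorem requires $W\ge 9n\Delta/19$. However, every graph satisfies
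\[
W\le M+o(n),\qquad\text{where } M=n\Delta/4;
\]
see \cite[Lemma 27]{GKMRW} or Lemma \ref{lem:bis} below. With the right benchmark, the following question arises. \emph{Does a nearly maximal CutWidth force a sharp threshold, that is, a single budget which, up to $o(n)$, separates bounded from exponential extinction times?}

We show that it forces a narrow window, but that a third phase can occupy part of that window.
\begin{enumerate}[(i)]
\item On every bounded degree graph, the transition takes place between the budgets $W-(M-W)^2/W$ and $W$, up to $o(n)$ (Theorem \ref{thm:window}). Thus, if $W=(1-\eps)M$, the window has relative length about $\eps^2$.
\item The coefficient $1$ in front of $(M-W)^2/W$ cannot be lowered (Theorem \ref{thm:sharp}).
\item For any small $\eps>0$ and any $T(n)$ between constant and quasi-polynomial, there are bounded degree graphs with $W\ge(1-\eps)M$ whose optimal expected extinction time is $\Theta(T(n))$ throughout an interval of budgets of relative length $\Omega(\eps^2)$ (Theorem \ref{thm:main}).
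\end{enumerate}
In (ii) and (iii), the degree bound is large but independent of $n$.

Our main result is (iii). For example, the optimal time can be $\Theta(n^{\log n})$ and remain so when the budget is raised by a fixed percentage. To our knowledge, no intermediate growth rate that withstands such an increase was known for any bounded degree graphs of linear CutWidth. The result contrasts with the deterministic problem that defines the CutWidth, in which recontamination never helps and $n$ steps always suffice \cite{LaPaugh,BS}. Our policies repeatedly let cured nodes become infected again.

The construction borrows several tools. We use local testing and self-correction of Reed--Muller codes \cite{AKKLR,BKSSZ}, pole placement \cite{Wonham}, and threshold variables that reduce higher order Boolean functions to quadratic ones, as in \cite{Ishikawa}. The use of nearly independent queries to control bisections goes back to Feige \cite{Feige} and Khot \cite{Khot}. Storing several encoded copies of a state and updating them one at a time is an idea from the study of reconfiguration problems \cite{GKMRW,HO}.

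Section \ref{sec:model} describes the model. Section \ref{sec:graphs} contains the combinatorial results and constructs the graphs. Section \ref{sec:window} proves (i) and (ii), and Section \ref{sec:main} proves (iii). A standard concentration bound is given in the Appendix.

\section{The Model}\label{sec:model}

Let $G$ be a simple connected graph on a set $V$ of $n$ nodes, with all degrees at most $\Delta$. Unless we say otherwise, asymptotic notation refers to $n\to\infty$ with $\Delta$ fixed.

The set $I_t$ of infected nodes is a right-continuous jump process with $I_0=V$. A healthy node becomes infected at a rate equal to its number of infected neighbors. An infected node $v$ becomes healthy at a rate $\rho_v(t)\ge0$. A \emph{policy} chooses these rates as a function of the history, subject to
\[
\sum_{v\in V}\rho_v(t)\le r .
\]
The extinction time is $\tau=\inf\{t:I_t=\emptyset\}$, and $\tau^*(G,r)$ is the infimum of $\E[\tau]$ over all policies. This quantity is nonincreasing in $r$. Since at least $n$ cures are needed, $\tau^*(G,r)\ge n/r$.

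\subsection{A perspective on our main result}

The number of infected nodes tends to rise whenever more than $r$ edges leave $I_t$. On our graphs, the number of edges leaving a set $A$ is approximately proportional to
\[
b-x^2+\eta\,h(A),\qquad x=2|A|/n-1,
\]
where $\eta$ is small and $h(A)$ is comparable to the distance from $A$ to a designed family of sets, which we call wells. The budget is slightly above the level $b$.

Most wells have $x=0$. Adding or removing a few nodes increases $\eta h$ linearly, while $x^2$ grows only quadratically. Such a well therefore has a barrier on either side. The barrier on the side $x>0$ is absent at an entrance, and the barrier on the side $x<0$ is absent at an exit.

The planner can move from a well to a nearby one by giving up some healthy nodes and spending the freed budget on curing others. The cut exceeds $r$ during this exchange, but $x$ rises only slightly. An excursion far from all wells raises $x$ so much that the barrier is crossed in the wrong direction. If the wells form a long corridor from the entrance to the exit, the planner must traverse all of it.

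The main difficulty is to build a long corridor. Cuts are submodular, so $h$ cannot be an arbitrary sum of local constraints. We get around this by using constraints whose variables are pairwise independent.

\section{Graph theoretic preliminaries}\label{sec:graphs}

\subsection{CutWidth and bisections}

As in \cite{DOT15}, a subset of $V$ is called a \emph{bag}. For disjoint bags, $e(A,B)$ is the number of edges between them, and $\cut(A)=e(A,V\setminus A)$ is the \emph{cut} of $A$. We write
\[
x(A)=\frac{2|A|}{n}-1,\qquad \dist(A,B)=\frac{|A\setminus B|+|B\setminus A|}{n}.
\]

\begin{definition}
A \textbf{monotone crusade} is a sequence of bags, each obtained from the previous one by removing a node. The \textbf{CutWidth} $W$ is the minimum, over monotone crusades from $V$ to $\emptyset$, of the largest cut in the crusade.
\end{definition}

\begin{lemma}\label{lem:bis}
Let $\beta$ be the smallest cut of a bag with $\lfloor n/2\rfloor$ nodes. Then
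\[
W\le \frac{M^2}{2M-\beta}+o(n)\le M+o(n),
\qquad
\beta\ge W-\frac{(M-W)^2}{W}-o(n).
\]
\end{lemma}

\begin{proof}
A random bisection shows that $\beta\le M+O(1)$. Let $A$ attain $\beta$. Give its nodes independent uniform marks in $[0,1]$, and let $A_t$ consist of those with mark at most $t$. At most $(\Delta|A|-\beta)/2$ edges lie inside $A$, so
\[
\E[\cut(A_t)]\le t(1-t)(\Delta|A|-\beta)+t\beta
=2Mt-(2M-\beta)t^2+O(1)\le \frac{M^2}{2M-\beta}+O(1).
\]
Apply the bounded differences inequality to $\cut(A_t)$ and $|A_t|$ on a grid of values of $t$ with mesh about $n^{-1/4}$. It shows that for some choice of marks, $\cut(A_t)\le M^2/(2M-\beta)+o(n)$ for all $t$. This gives a monotone crusade from $A$ to $\emptyset$. The same argument for $V\setminus A$ gives, after taking complements, a monotone crusade from $V$ to $A$. This proves the bound on $W$.

Note that $W-(M-W)^2/W=2M-M^2/W$. The bound on $\beta$ is therefore trivial if $W\le M/2$, and otherwise it follows by rearranging.
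\end{proof}

From now on, each graph comes with a \emph{scale} $D\in[\Delta/2,\Delta]$. A hat denotes division by $nD/4$, as in $\hc$, $\hat e$, $\hat W$ and $\hat r$.

\subsection{Graphs with prescribed cuts}

We first design weighted graphs and then sample bounded degree graphs from them.

\begin{definition}
A \textbf{template} consists of a finite set $U$ of types, a probability measure $\mu$ on $U$, a symmetric kernel $p:U\times U\to[1/2,\infty)$, and a number $R\in[1,3/2]$ such that $\sum_v\mu(v)p(u,v)\le R$ for all $u$.
\end{definition}

We always assume that $n\mu(u)\ge\log n$ for all $u$. We partition $V$ into classes $V_u$ whose sizes are within $1$ of $n\mu(u)$. For a bag $A$, let
\[
y_u(A)=|A\cap V_u|/|V_u|,\qquad s_u(A)=2y_u(A)-1 .
\]
Write $\|y\|=\sum_u\mu(u)|y_u|$. Then $x(A)=\sum_u\mu(u)s_u(A)+o(1)$. Also, $\dist(A,B)=\|y(A)-y(B)\|+o(1)$ whenever $A$ and $B$ are nested within each class, for example when $B$ is a union of classes.

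\begin{lemma}\label{lem:real}
For every $\zeta\in(0,1/4]$ there is a $\Delta$ such that the following holds for all large $n$. For every template there is a connected graph with degrees at most $\Delta$ which, with the scale $D=(1-\zeta)\Delta/R$, satisfies
\begin{align}
\Big|\hc(A)-\sum_{u,v}\mu(u)\mu(v)p(u,v)\big(1-s_u(A)s_v(A)\big)\Big|&\le\zeta/2
&&\text{for all } A,\label{eq:real}\\
\hat e(A,B)&\ge 2|A||B|/n^2-\zeta&&\text{for all disjoint } A,B.\label{eq:mix}
\end{align}
\end{lemma}

\begin{proof}
Join nodes of types $u$ and $v$ independently, with probability $Dp(u,v)/n$. This is at most $DR/(n\mu(v))\le1$. For disjoint bags,
\[
\E[\hat e(A,B)]=4\sum_{u,v}\mu(u)\mu(v)p(u,v)y_u(A)y_v(B)+o(1).
\]
By Bernstein's inequality, a deviation of $\zeta/8$ from this mean has probability at most $2\exp(-c_0\zeta^2\Delta n)$, for an absolute constant $c_0>0$. For large $\Delta$, a union bound over the $3^n$ pairs shows that with probability $1-o(1)$ no such deviation occurs.

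Expected degrees are at most $(1-\zeta+o(1))\Delta$. For large $\Delta$, the Chernoff and Markov inequalities show that with probability at least $1/2$, at most $\zeta nD/64$ edges touch a node of degree above $\Delta-2$. Delete these edges and add the edges of a Hamiltonian path. For large $\Delta$, this changes each $\hat e(A,B)$ by at most $\zeta/8$. Taking $B=V\setminus A$ gives \eqref{eq:real}, and $p\ge1/2$ gives \eqref{eq:mix}.
\end{proof}

\subsection{A locally testable counter}

Fix an integer $d\ge2$, and let $m\ge d+2$. Let $\F$ be the field with $2^m$ elements, viewed as the vector space $\F_2^m$, and let $\alpha$ generate its multiplicative group. Let $\cP$ be the space of functions $\F\to\F_2$ of degree at most $d$ in the $m$ coordinates. Its dimension is $N=\sum_{i\le d}\binom mi$. We will often use the fact that two distinct Boolean functions of degree at most $d$ differ on at least a $2^{-d}$ fraction of the points.

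The next lemma gives a local update rule with a long orbit.

\begin{lemma}\label{lem:counter}
There is an $f^*\in\cP$ such that the linear map
\[
(Lf)(z)=f(\alpha z)+f(1)f^*(z)
\]
permutes the $2^N-1$ nonzero elements of $\cP$ in a single cycle.
\end{lemma}

\begin{proof}
Let $(L_0f)(z)=f(\alpha z)$. Multiplication by $\alpha$ is $\F_2$-linear, so $L_0$ maps $\cP$ to itself. Let $\chi_0$ and $\chi$ be the characteristic polynomials of $L_0$ and $L$. The determinant formula for a rank one update gives
\[
\chi_0(\lambda)-\chi(\lambda)=\chi_0(\lambda)\sum_{i\ge0}f^*(\alpha^i)\lambda^{-i-1}.
\]
Hence $f^*\mapsto\chi_0-\chi$ is a linear map from $\cP$ to the polynomials of degree less than $N$. It is injective, because a nonzero $f^*$ is nonzero at two or more points, and so at some $\alpha^i$. Both spaces have dimension $N$, so we can make $\chi$ a primitive polynomial. Then $L$ is conjugate to multiplication by a generator in the field with $2^N$ elements.
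\end{proof}

Let $X=\F\times\F_2$. A \emph{word} is a function $F:X\to\F_2$, and $\dist(F,F')$ is the fraction of points where two words differ. A \emph{codeword} is a word of degree at most $d$. A word is \emph{valid} if $F(z,t)=f(z)+t$ for some $f\in\cP$. Every valid word takes the value $1$ on exactly half of $X$.

Let $\Gamma$ be the graph on the valid words that joins $f+t$ to $Lf+t$ for $f\ne0$. It consists of a cycle of length $2^N-1$ and one isolated vertex. A pair of words is \emph{compatible} if both are valid and they are equal or adjacent in $\Gamma$.

\begin{lemma}\label{lem:test}
There are $k$ and $\kappa>0$, depending only on $d$, and a randomized test for pairs of words, with the following properties.
\begin{enumerate}[(i)]
\item Its seed $\omega$ consists of at most $k$ independent uniform points of $X$. It makes $k$ queries. Which of the two words the $i$th query reads does not depend on $\omega$.
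\item The query positions are uniform on $X$ and pairwise independent.
\item The rejection probability $\rej(F,F')$ is zero for compatible pairs. For any pair $(F,F')$ there is a compatible pair $(E,E')$ with
\[
\rej(F,F')\ge\kappa\big(\dist(F,E)+\dist(F',E')\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Every codeword satisfies, for all $v_0,v_1,\dots,v_{d+1}\in X$,
\begin{equation}\label{eq:RM}
\sum_{S\subseteq\{1,\dots,d+1\}}F\Big(v_0+\sum_{i\in S}v_i\Big)=0 .
\end{equation}
The first part of the test checks \eqref{eq:RM} for $F$ and for $F'$, with independent uniform $v_i$. We use Theorem 1 of \cite{BKSSZ}: there is an absolute constant $\eps_1>0$ such that a word at distance $\delta$ from the codewords has a nonzero sum over a uniformly random affine subspace of dimension $d+1$ with probability at least $\min\{2^d\delta,\eps_1\}$. The directions $v_1,\dots,v_{d+1}$ are linearly independent with probability at least $1/2$. Hence the first part rejects with probability at least $\kappa_0\delta_0$, where $\kappa_0>0$ is a constant and $\delta_0$ is the sum of the distances of $F$ and $F'$ from their nearest codewords.

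The second part draws five independent uniform points $(z_j,t_j)$. It checks that
\[
F(z_1,t_1)=F(z_1,0)+t_1,\qquad F'(z_2,t_2)=F'(z_2,0)+t_2,
\]
and that at least one of the following holds:
\begin{align*}
F(z_3,t_3)&=F'(z_3,t_3),\\
F'(z_4,t_4)&=F(\alpha z_4,t_4)+F(1,0)f^*(z_4),\\
F(z_5,t_5)&=F'(\alpha z_5,t_5)+F'(1,0)f^*(z_5).
\end{align*}
The twelve values of $F$ and $F'$ in these equations are not read directly. The value at a point $v_0$ is replaced by the sum of the terms of \eqref{eq:RM} with $S\ne\emptyset$, using fresh uniform directions each time.

Property (i) holds with $k=2^{d+2}+12(2^{d+1}-1)$. Distinct nonempty subset sums of independent uniform vectors are uniform and pairwise independent. Thus (ii) holds conditionally on the five points, and hence unconditionally.

On codewords, the second part computes the twelve values correctly. It accepts a compatible pair, and it rejects any other pair of codewords with probability at least $2^{-3d}$. If the codewords nearest to $F$ and $F'$ are compatible, the first part gives (iii). Otherwise, since each query is uniform,
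\[
\rej(F,F')\ge\max\{\kappa_0\delta_0,\ 2^{-3d}-k\delta_0\}.
\]
This is bounded below by a positive constant, so (iii) holds with any compatible pair.
\end{proof}

\subsection{Graphs with a long corridor}

The following proposition is the key combinatorial result. Parts (a)--(c) will give the lower bound on the extinction time, and parts (d)--(e) will give a matching policy.

\begin{proposition}\label{prop:corr}
For every $d\ge2$ there is a constant $K\ge8$ with the following property. Fix an integer $J\ge1$ and numbers $0<\zeta\le\eta\le1/(KJ)$. Then there are a degree bound $\Delta$ and a scale $D\ge(1-K\eta)\Delta$ such that, for all large $n$ and all integers $1\le T\le\exp((\log n)^{d-1})$, there exist a connected graph satisfying \eqref{eq:mix}, a number $b$ with $|b-1|\le K\eta$, a family $\cW$ of bags called \textbf{wells}, and labels $\pi:\cW\to\{0,\dots,T\}$, as follows.
\begin{enumerate}[(a)]
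\item Every bag satisfies $\hc(A)\ge b-x(A)^2+(\eta/K)\dist(A,\cW)-\zeta$.
\item The labels of two wells at distance at most $1/K$ differ by at most $4$.
\item A well with $x(B)>\zeta$ has $\pi(B)\le2$. A well with $x(B)<-\zeta$ has $\pi(B)\ge T-2$.
\item There are bags $B_0,\dots,B_{JT}$ with $|x(B_i)|\le\zeta$ and $\dist(B_{i-1},B_i)\le1/J$ such that, for all $A$ and $i$,
\[
\hc(A)\le b-x(A)^2+K\eta\dist(A,B_i)+\zeta .
\]
\item There are monotone crusades from $V$ to $B_0$ and from $B_{JT}$ to $\emptyset$ along which $\hc\le b+\zeta$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof, constants and $O(\cdot)$ terms depend only on $d$. Let $m=\lfloor(\log_2n)/(2k)\rfloor$. Then $N=\Theta((\log n)^d)$, so $T\le2^{N-2}$ for large $n$. Fix a path $F_0,F_1,\dots,F_T$ in $\Gamma$. Its endpoints are at distance $T$ in $\Gamma$.

\medskip\noindent\emph{Step 1: the types.}
Let $\xi\in(0,1/8]$ be a parameter, to be chosen in Step 5. There are four kinds of types.
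\begin{itemize}
\item \emph{Register types} $(a,v)$, with $1\le a\le J$ and $v\in X$. They share the mass $1/4-\xi$ equally.
\item \emph{Gate types} $(a,a',\omega,S,j)$, where $1\le a,a'\le J$, $\omega$ is a seed, $\emptyset\ne S\subseteq\{1,\dots,k\}$ and $1\le j\le|S|$. They also share the mass $1/4-\xi$ equally.
\item Two \emph{keys}, called in and out, of mass $\xi$ each.
\item Two \emph{anchors}, called $+$ and $-$, of mass $1/4$ each.
\end{itemize}
There are $O(J^2\sqrt n)$ types, and $n\mu(u)\ge\log n$ for all $u$ when $n$ is large. The register and gate types form the \emph{core}, and $\|\cdot\|_0$ is the part of $\|\cdot\|$ that comes from the core.

Call a polynomial
\[
\text{const}+\sum_u\mu(u)\ell(u)y_u-\sum_{u,v}\mu(u)\mu(v)q(u,v)y_uy_v,
\]
with $q$ symmetric, \emph{tame} if for some constant $C$ and all $u,v$,
\[
|\ell(u)|\le C,\qquad\sum_{v'}\mu(v')|q(u,v')|\le C,\qquad q(u,v)\ge-CJ .
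\]

\medskip\noindent\emph{Step 2: the energy of the core.}
Given $(a,a',\omega)$, run the test of Lemma \ref{lem:test} on registers $a$ and $a'$ with seed $\omega$. Let $Y_i$ be the variable read by query $i$, and let $\bar Y_i$ be the average of the variables in the register that it reads. Put
\[
Y_S=\sum_{i\in S}Y_i,\qquad Q_S=\sum_{i\in S}\bar Y_i+\sum_{i,i'\in S,\ i\ne i'}\bar Y_i\bar Y_{i'},
\]
where the last sum is over ordered pairs. On Boolean answers, the indicator of rejection is a real polynomial $\varphi_{\omega,\emptyset}+\sum_{S\ne\emptyset}\varphi_{\omega,S}\prod_{i\in S}Y_i$ with $|\varphi_{\omega,S}|\le2^k$. Write $g_{S,j}$ for the variable of the gate $(a,a',\omega,S,j)$, and define
\[
H_0(y)=\E_{a,a',\omega}\Big[\varphi_{\omega,\emptyset}+\sum_{S\neq\emptyset}\varphi_{\omega,S}\,g_{S,|S|}
+(2^k+1)\sum_{S\neq\emptyset}\Big(Q_S+\sum_{j=1}^{|S|}g_{S,j}(2j-1-2Y_S)\Big)\Big],
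\]
where $a,a',\omega$ are independent and uniform.

The polynomial $H_0$ is tame. Indeed, each query is uniform on the register types, and each triple $(a,a',\omega)$ has $O(1)$ gates. So the monomials containing a variable $y_u$ have total absolute coefficient $O(\mu(u))$. The products $g_{S,j}Y_i$ contribute positively to $q$. The only negative contributions come from $Q_S$. They have size $O(J)$ for two types in the same register and $O(1)$ otherwise.

Now let $y$ be Boolean, and let $F^{(a)}$ be the word in register $a$. By pairwise independence, $Q_S=\E_\omega[Y_S^2]$, so we may replace $Q_S$ by $Y_S^2$ in $H_0$. Call a gate \emph{correct} if $g_{S,j}=\mathbf 1\{Y_S\ge j\}$. The expression
\[
Y_S^2+\sum_jg_{S,j}(2j-1-2Y_S)
\]
vanishes when its gates are correct, and each incorrect gate adds at least $1$. The correct value of $g_{S,|S|}$ is $\prod_{i\in S}Y_i$. Therefore
\begin{equation}\label{eq:H0}
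H_0(y)\ge\E_{a,a'}\big[\rej(F^{(a)},F^{(a')})\big]+\E_{a,a',\omega}\big[\text{number of incorrect gates of }(a,a',\omega)\big],
\end{equation}
with equality when all gates are correct.

\medskip\noindent\emph{Step 3: configurations of low energy.}
A Boolean configuration $w$ of the core is \emph{settled} if all its gates are correct and all its registers are compatible with one common valid word. Exactly half of the core mass has value $1$ in such a configuration. For the registers this follows from validity. For the gates it holds because $\sum_jg_{S,j}=Y_S$ has mean $|S|/2$.

We claim that for some constant $\kappa_1>0$ and all $y\in[0,1]^U$,
\begin{equation}\label{eq:sound}
H_0(y)\ge\kappa_1\min_{w\text{ settled}}\|y-w\|_0-o(1).
\end{equation}
First let $y$ be Boolean. By \eqref{eq:H0}, we can choose $a$ so that the numbers $R_{a'}=\rej(F^{(a)},F^{(a')})$ have average at most $H_0(y)$. Let $\bar F$ be a valid word nearest to $F^{(a)}$. For each $a'$, take the pair $(E,E')$ given by Lemma \ref{lem:test}(iii). If $E=\bar F$, overwrite register $a'$ with $E'$. Otherwise
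\[
2^{-d}\le\dist(E,\bar F)\le2\dist(F^{(a)},E)\le2R_{a'}/\kappa,
\]
and we overwrite register $a'$ with $\bar F$. In both cases we change at most a fraction $2^{d+1}R_{a'}/\kappa$ of that register, and its new content is compatible with $\bar F$.

Next make all gates correct. A gate changes only if it was incorrect or if one of the $k$ queries of its triple reads a changed position. So the resulting settled configuration is within $O(H_0(y))$ of $y$.

For general $y$, round the core coordinates independently to a Boolean $\tilde y$ with mean $y$. Squares of variables have total coefficient $O(2^{-m})$ in $H_0$, so $\E[H_0(\tilde y)]=H_0(y)+o(1)$. For settled $w$ we have $\E\|\tilde y-w\|_0=\|y-w\|_0$. There are at most $2^{JN}$ settled configurations, each core type has mass at most $2^{-m}$, and $JN=o(2^m)$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all the distances $\|\tilde y-w\|_0$ are within $o(1)$ of their means. This proves \eqref{eq:sound}.

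\medskip\noindent\emph{Step 4: keys and anchors.}
Let $w^0$ and $w^T$ be the settled configurations in which all registers hold $F_0$ and $F_T$, respectively. Define
\[
H_1(y)=H_0(y)+\xi\,y_{\rm in}\|y-w^0\|_0+\xi\,(1-y_{\rm out})\|y-w^T\|_0 .
\]
The two distances are affine functions on $[0,1]^U$, so $H_1$ is tame, with a constant independent of $\xi$. It remains tame in the variables $s=2y-1$. In these variables, let $\ell_1(s)$ be its homogeneous linear part, so that $|\ell_1(s)|\le C$ on $[-1,1]^U$.

Cuts are invariant under complementation, so we use the anchors to remove $\ell_1$. Let $\sigma=(s_+-s_-)/2$ and
\[
h(s)=H_1-(1-\sigma)\ell_1(s)+(C+1)(1-\sigma^2).
\]
Then $h$ is tame and has no linear part:
\[
h(s)=h_0-\sum_{u,v}\mu(u)\mu(v)q(u,v)s_us_v .
\]
Let $K_1\ge1$ be a tameness constant for $h$. It depends only on $d$. We have $h(-s)=h(s)$ and
\begin{equation}\label{eq:lip}
|h(s)-h(s')|\le2K_1\|s-s'\|=4K_1\|y-y'\| .
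\end{equation}
Moreover,
\begin{equation}\label{eq:anchor}
h=H_1\ \text{ if }\sigma=1,\qquad h\ge H_1+1-\sigma\ \text{ if }\sigma\ge0 .
\end{equation}

\medskip\noindent\emph{Step 5: the graph.}
We require $K\ge8K_1$ and set $\xi=K_1\eta\le1/8$. The kernel $p=1+\eta q$ is at least $1-K_1J\eta\ge1/2$, so it defines a template with $R=1+K_1\eta$. Lemma \ref{lem:real} gives a graph satisfying \eqref{eq:mix}, with $D\ge(1-K\eta)\Delta$. Write $h(A)$ for $h(s(A))$, and let $b=1-\eta h(V)$. Then \eqref{eq:real} becomes
\begin{equation}\label{eq:land}
\big|\hc(A)-\big(b-x(A)^2+\eta h(A)\big)\big|\le\zeta/2+o(1).
\end{equation}

A \emph{positive well} is a bag $B$ such that:
\begin{itemize}
\item $y(B)$ is settled on the core, $y_+(B)=1$ and $y_-(B)=0$;
\item $y_{\rm in}(B)=0$, unless some register holds $F_0$;
\item $y_{\rm out}(B)=1$, unless some register holds $F_T$.
\end{itemize}
Its label $\pi(B)$ is the smaller of $T$ and the distance in $\Gamma$ from $F_0$ to the word in its first register. Its complement is a \emph{negative well}, with label $T-\pi(B)$. Let $\cW$ consist of the wells of both signs.

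\medskip\noindent\emph{Step 6: verification.} We take $K$ large enough for each of the following arguments.

(a) By complementation we may assume $\sigma(A)\ge0$. Let $w$ be a settled configuration nearest to $y=y(A)$. Turn $A$ into a positive well by changing its core to $w$, resetting the anchors, and resetting each key only if the definition requires it. Up to $o(1)$, the core contributes $\|y-w\|_0$ to the distance moved, and the anchors contribute $(1-\sigma)/4$. If the key ``in'' must be reset, then no register of $w$ holds $F_0$, so $\|w-w^0\|_0\ge2^{-d-3}$. The contribution $\xi y_{\rm in}$ of this key then satisfies
\[
2^{-d-3}\,\xi y_{\rm in}\le\xi y_{\rm in}\|y-w^0\|_0+\|y-w\|_0 .
\]
The other key is treated in the same way. By \eqref{eq:sound} and \eqref{eq:anchor}, $h(A)\ge\dist(A,\cW)/K-o(1)$. Now use \eqref{eq:land}.

(b) Two wells at distance at most $2^{-d-4}$ have the same sign, and their settled configurations agree on at least one register. Within a settled configuration, any two registers are at distance at most $2$ in $\Gamma$. So the labels differ by at most $4$.

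(c) A positive well has $x(B)=2\xi(y_{\rm in}+y_{\rm out}-1)+o(1)$. If $x(B)>\zeta$, then $y_{\rm in}>0$, so some register holds $F_0$ and $\pi(B)\le2$. If $x(B)<-\zeta$, then $y_{\rm out}<1$, so some register holds $F_T$ and $\pi(B)\ge T-2$. Complementation exchanges the two statements.

(d) Start from $w^0$. For $j=0,\dots,T-1$, change the registers from $F_j$ to $F_{j+1}$ one at a time, keeping all gates correct. Let $B_0,\dots,B_{JT}$ be the corresponding positive wells with $y_{\rm in}=0$ and $y_{\rm out}=1$. They have $x(B_i)=o(1)$. Each change affects at most a fraction $1/J$ of the register types and $2/J$ of the gate types, so $\dist(B_{i-1},B_i)\le1/J$. The registers of $B_i$ are pairwise compatible, so $h(B_i)=0$. Now \eqref{eq:lip} and \eqref{eq:land} give the bound on $\hc(A)$, and also $|b-1|\le K\eta$.

(e) Let $B^+=B_0\cup V_{\rm in}$. Every bag between $B_0$ and $B^+$ has $h=0$. If $A\supseteq B^+$ and $t=\dist(A,B^+)$, then up to $o(1)$,
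\[
x(A)^2=(2\xi+2t)^2\ge16\xi t\ge4K_1\eta t\ge\eta h(A).
\]
So any monotone crusade from $V$ to $B_0$ through $B^+$ has $\hc\le b+\zeta$. The same computation applies to any monotone crusade from $B_{JT}$ to $\emptyset$ through $B_{JT}\setminus V_{\rm out}$.
\end{proof}

\section{The Transition Window}\label{sec:window}

We now turn to the dynamics. In the proofs we measure time in units of $2/D$, which changes extinction times by a constant factor. Infections then occur at total rate $n\hc(I_t)/2$, and cures at total rate at most $n\hat r/2$. We always have $\hc\le4$, and we only need budgets with $\hat r\le2$. So the total transition rate is at most $3n$. We fix a tolerance $\zeta\in(0,1)$ and write $x_t=x(I_t)$.

\subsection{Feasible steps}

To move from a bag $A$ to a bag $B$, the planner cures nodes outside $B$ and ignores infections inside $B$.

\begin{definition}
A pair $(A,B)$ is a \textbf{feasible step} if there is a $\theta\in[0,1]$ such that, with
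\[
\Psi(I)=\frac{|I\setminus B|-(1-\theta)|B\setminus I|}{n},
\]
every bag $I$ with $\Psi(I)\le\Psi(A)+\zeta$ satisfies $\hc(I)-\theta\,\hat e(I,B\setminus I)\le\hat r-\zeta$.
\end{definition}

\begin{lemma}\label{lem:route}
If a sequence of $l=e^{o(n)}$ feasible steps leads from $V$ to $\emptyset$, then $\tau^*(G,r)=O(l)$.
\end{lemma}

\begin{proof}
The policy has one stage for each step $(A,B)$. The stage starts with $I_t\subseteq A$, puts the whole budget on a node of $I_t\setminus B$ at all times, and ends when $I_t\subseteq B$.

The function $\Psi$ is nondecreasing under inclusion, so it starts at or below $\Psi(A)$. During the stage, its drift is
\[
\tfrac12\big(\hc(I_t)-\theta\,\hat e(I_t,B\setminus I_t)-\hat r\big),
\]
which is at most $-\zeta/2$ as long as $\Psi(I_t)\le\Psi(A)+\zeta$. By Lemma \ref{lem:conc}, with probability $1-e^{-\Omega(n)}$ the increment of $\Psi$ stays within $\zeta/2$ of its integrated drift for $6/\zeta$ time units. On that event, $\Psi$ does not exceed $\Psi(A)+\zeta$ during this part of the stage. Since $|\Psi|\le1$, the stage must then end within time $6/\zeta$.

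If a stage has not ended by that time, the policy restarts from the first step. An attempt lasts at most $6l/\zeta$ and succeeds with probability at least $1/2$, whatever its initial state.
\end{proof}

We use two kinds of steps. The first follows a monotone crusade. The second exchanges infected nodes for healthy ones and may pass through cuts larger than $r$.

\begin{lemma}\label{lem:steps}
\begin{enumerate}[(i)]
\item For large $n$, a monotone crusade along which $\hc\le\hat r-17\zeta$ can be divided into $O(1/\zeta)$ feasible steps.
\item Suppose that \eqref{eq:mix} holds. Let $0\le\Lambda\le1/4$, and suppose that $\hc(I)\le b+\Lambda\dist(I,B)+\zeta$ for all $I$, and that $\hc(I)\le b$ whenever $|I|<n/4$. Then $(A,B)$ is feasible provided that, for some $a\ge0$,
\[
\frac{|A|-|B|}{n}+4\Lambda\dist(A,B)\le a\qquad\text{and}\qquad\hat r\ge b+\Lambda a+4\zeta .
\]
\end{enumerate}
\end{lemma}

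\begin{proof}
(i) Divide the crusade into steps $(A,B)$ with $|A\setminus B|\le\zeta n$, and take $\theta=1$. We have
\[
\cut(I)-e(I,B\setminus I)\le\cut(I\cup B)\le\cut(B)+\Delta|I\setminus B| .
\]
If $\Psi(I)\le\Psi(A)+\zeta\le2\zeta$, the normalized right side is at most $\hc(B)+16\zeta\le\hat r-\zeta$.

(ii) Take $\theta=4\Lambda$. Then $\Psi(A)=(|A|-|B|+\theta|B\setminus A|)/n\le a$. Bags with $|I|<n/4$ satisfy the required inequality by assumption. For any other bag with $\Psi(I)\le a+\zeta$, let $u=|B\setminus I|/n$. Then $\dist(I,B)\le\Psi(I)+2u$, while \eqref{eq:mix} gives $\theta\,\hat e(I,B\setminus I)\ge2\Lambda u-\zeta$. The terms in $u$ cancel, and
\[
\hc(I)-\theta\,\hat e(I,B\setminus I)\le b+\Lambda\Psi(I)+2\zeta\le b+\Lambda a+3\zeta\le\hat r-\zeta .\qedhere
\]
\end{proof}

\subsection{Typical paths}

\begin{definition}
A sample path is \textbf{typical up to time $H$} if, whenever $0\le t\le t'\le\min\{t+1,H\}$,
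\begin{align}
x_{t'}-x_t&\ge\int_t^{t'}\big(\hc(I_u)-\hat r\big)\,du-\zeta,\label{eq:drift}\\
\dist(I_t,I_{t'})&\le3(t'-t)+\zeta .\label{eq:speed}
\end{align}
\end{definition}

\begin{lemma}\label{lem:typ}
\begin{enumerate}[(i)]
\item Under any policy, the path is typical up to time $H$ with probability at least $1-4(H+1)e^{-c_1n}$, where $c_1>0$ depends only on $\zeta$.
\item On such a path, if $t<t'\le H$ and $x_{t'}<x_t-\zeta$, then $\hc(I_u)<\hat r+\zeta$ for some $u\in[t,t']$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The drift of $x_t$ is at least $\hc(I_t)-\hat r$, and the transition rate is at most $3n$. Apply Lemma \ref{lem:conc} to $|I_t|/n$ and to the normalized number of transitions, starting at each integer time, with horizon $2$ and tolerance $\zeta/4$.

(ii) Suppose not, and divide $[t,t']$ into unit intervals and one shorter interval. By \eqref{eq:drift}, $x$ does not decrease over a unit interval, and it decreases by at most $\zeta$ over the last one. This is a contradiction.
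\end{proof}

\subsection{The length of the window}

Part (i) of the next theorem is due to \cite{SKV14}. We include it to show both ends of the window.

\begin{theorem}\label{thm:window}
Fix $\Delta$ and $\eps\in(0,1/2)$, and consider connected graphs with degrees at most $\Delta$.
\begin{enumerate}[(i)]
\item If $r\ge W+\eps M$, then $\tau^*(G,r)=O(1)$.
\item If $r\le W-(M-W)^2/W-\eps M$, then $\tau^*(G,r)\ge e^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $D=\Delta$. For (i), we may assume $\hat r=\hat W+\eps$, which is at most $2$ by Lemma \ref{lem:bis}. Apply Lemmas \ref{lem:steps}(i) and \ref{lem:route} to an optimal crusade, with $\zeta=\eps/17$.

For (ii), let $\zeta=\eps/4$. Since $|\hc(A)-\hc(B)|\le4\dist(A,B)$, Lemma \ref{lem:bis} shows that for large $n$, every bag with $|x(A)|\le\zeta$ has $\hc(A)\ge\hat r+\zeta$. Before extinction, $x_t$ must decrease by $2\zeta-o(1)$ during an interval in which $|x_t|\le\zeta$. By Lemma \ref{lem:typ}, this happens before time $e^{c_1n/2}$ with probability $o(1)$.
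\end{proof}

The next theorem shows that a single exchange can save almost the whole length of the window.

\begin{theorem}\label{thm:sharp}
For every small enough $\eta>0$ there is a $\Delta$ such that, for all large $n$, there are a connected graph with degrees at most $\Delta$ and a budget $r$ satisfying
\[
W=\big(1-\eta+O(\eta^2)\big)M,\qquad r\le W-\big(1-O(\sqrt\eta)\big)\frac{(M-W)^2}{W},
\]
for which $\tau^*(G,r)$ is bounded independently of $n$. The implied constants in the display are absolute.
\end{theorem}

\begin{proof}
Let $\nu=\sqrt\eta$ and $\zeta=\eta^3$. Take types $1,2,3,4$ with masses
\[
\frac{1-\nu}2,\quad\frac{1-\nu}2,\quad\frac{\nu+\eta}2,\quad\frac{\nu-\eta}2,
\]
and let $p(u,v)=1-\eta+\eta\mathbf 1\{u=v\}/\mu(u)$ and $R=1$. Lemma \ref{lem:real} gives a graph with $D=(1-\eta^3)\Delta$ and
\[
\big|\hc(A)-(1-\eta)(1-x(A)^2)-\eta h(A)\big|\le\zeta/2+o(1),\qquad h(A)=\sum_u\mu(u)\big(1-s_u(A)^2\big).
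\]
For any union of classes $B$, we have $h(A)\le4\dist(A,B)+o(1)$.

\emph{A policy.} Let $P=V_1\cup V_3$ and $Q=V_1\cup V_4$, so that $x(P)=\eta+o(1)$ and $x(Q)=-\eta+o(1)$. If $A\supseteq P$ or $A\subseteq Q$, then with $x=x(A)$,
\[
\hc(A)\le(1-\eta)(1-x^2)+2\eta(|x|-\eta)+\zeta\le1-\eta .
\]
Choose $A^*\subseteq P$ with $\lfloor n/2\rfloor$ nodes. Bags between $A^*$ and $P$ have $\hc\le1-\eta+2\eta^2+\zeta$. Set
\[
\hat r=1-\eta+2\eta^2+129\eta^{5/2}.
\]
Lemma \ref{lem:steps}(i) applies from $V$ through $P$ to $A^*$, and from $Q$ to $\emptyset$. Since $\dist(A^*,Q)\le\nu+\eta$, Lemma \ref{lem:steps}(ii) applies to $(A^*,Q)$ with $b=1-\eta$, $\Lambda=4\eta$ and $a=\eta/2+32\eta\nu$. By Lemma \ref{lem:route}, $\tau^*(G,r)$ is bounded.

\emph{The CutWidth.} Any monotone crusade from $V$ to $\emptyset$ contains bags $A^+\supseteq A^-$ with $x(A^\pm)=\pm\eta+o(1)$. We claim that one of them has $h\ge4\eta-32\eta\nu-o(1)$. We may assume that both have $h\le4\eta$. All masses are at least $\nu/4$, so both bags have $|s_u|\ge1-16\nu$ for all $u$. Since $\|s(A^+)-s(A^-)\|=2\eta+o(1)$ is much smaller than $\nu$, the two bags have the same sign vector $s^0\in\{-1,1\}^4$.

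Every sign vector satisfies $|\sum_u\mu(u)s^0_u|\ge\eta$. Hence one of the two bags has $\|s-s^0\|\ge2\eta-o(1)$. For that bag,
\[
h=\sum_u\mu(u)(1-|s_u|)(1+|s_u|)\ge(2-16\nu)\,2\eta-o(1),
\]
which proves the claim. It follows that $\hat W\ge1-\eta+3\eta^2-O(\eta^{5/2})$. Lemma \ref{lem:bis} and the bound on $\hc(A^*)$ give $W\le(1-\eta+O(\eta^2))M$. Thus $W-r\ge(\eta^2-O(\eta^{5/2}))M$, while $(M-W)^2/W=(\eta^2+O(\eta^3))M$.
\end{proof}

\section{Intermediate Extinction Times}\label{sec:main}

We can now state and prove our main result. The upper bound follows the corridor of Proposition \ref{prop:corr}, and the lower bound shows that no policy can take a shortcut.

\begin{theorem}\label{thm:main}
For every integer $d\ge2$ there are $c_d,\eps_d>0$ with the following property. For every $\eps\in(0,\eps_d)$ there are constants $\Delta$ and $C$ such that, for all large $n$ and every integer
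\[
1\le T\le\exp\big((\log n)^{d-1}\big),
\]
there exist a connected $n$-node graph $G$ with degrees at most $\Delta$ and $W\ge(1-\eps)M$, and a budget $r_0\ge(1-\eps)M$, for which
\[
T/C\le\tau^*(G,r)\le CT\qquad\text{for all } r\in\big[r_0,\ (1+c_d\eps^2)r_0\big].
\]
\end{theorem}

\begin{proof}
Let $K$ be as in Proposition \ref{prop:corr}. Choose, in this order,
\[
\delta=\frac1{1024K^3},\quad J=\Big\lceil\frac{16K^2}{\delta^2}\Big\rceil,\quad\eps_d=\frac1J,\quad
\eta=\frac{\eps}{3K},\quad\gamma=\delta\eta,\quad\zeta=\frac{\gamma^2}{40}.
\]
Take the graph given by the proposition. We prove the bounds on $\tau^*$ for all budgets with
\[
b+\gamma^2/2\le\hat r\le b+\gamma^2 .
\]
Let $r_0$ be the smallest of these. All of them have $\hat r\le2$, so the ratio of the endpoints is at least $1+\gamma^2/4=1+c_d\eps^2$, with $c_d=\delta^2/(36K^2)$. By part (a) of the proposition, applied to bisections, $\hat W\ge b-\zeta-o(1)$. Hence both $W$ and $r_0$ are at least $(1-K\eta-\eta)(1-K\eta)M\ge(1-\eps)M$.

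\medskip\noindent\emph{Upper bound.}
Since $\hat r\ge b+20\zeta$, Lemma \ref{lem:steps}(i) applies to the two crusades in part (e). For a pair $(B_{i-1},B_i)$ from part (d), we use Lemma \ref{lem:steps}(ii) with $\Lambda=K\eta$ and $a=\zeta+4K\eta/J$. Bags with $|I|<n/4$ have $\hc(I)\le b-1/4+K\eta+\zeta\le b$. Also,
\[
\Lambda a+4\zeta\le5\zeta+\frac{4K^2\eta^2}{J}\le5\zeta+\frac{\gamma^2}4=15\zeta .
\]
So these pairs are feasible steps. We have $JT+O(1)$ steps in total, and Lemma \ref{lem:route} gives $\tau^*(G,r)=O(T)$.

\medskip\noindent\emph{Lower bound.}
If $T<16$, it suffices that $\tau^*(G,r)\ge n/r$. Let $T\ge16$, and fix any policy. With probability $1-o(1)$, the path is typical up to time $T$. Put
\[
\lambda=\frac1{4K},\qquad t_*=\frac\lambda8 .
\]
We show that $\tau\ge t_*T/8$ on every such path. We may assume that $\tau\le T$.

Let $t_2$ be the first time at which $x_t\le-\gamma$. Let $t_1$ be the last time before $t_2$ at which $x_t$ jumps from above $\gamma$ to at most $\gamma$. On $[t_1,t_2]$ we have
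\begin{equation}\label{eq:band}
|x_t|\le\gamma+2/n .
\end{equation}
Let $\psi_t=\dist(I_t,\cW)$. By part (a), for large $n$,
\begin{equation}\label{eq:excess}
\hc(I_t)-\hat r\ge(\eta/K)\psi_t-3\gamma^2,\qquad t\in[t_1,t_2].
\end{equation}

\emph{The path visits both ends of the corridor.} Apply Lemma \ref{lem:typ}(ii) between $t_1$ and the first later time at which $x_t\le\gamma/2$. Apply it again between the last downward crossing of $-\gamma/2$ before $t_2$ and the time $t_2$. We obtain times $t'<t''$ in $[t_1,t_2]$ at which $\hc<\hat r+\zeta$, with
\[
x_{t'}\ge\gamma/2-2/n,\qquad x_{t''}\le-\gamma/2 .
\]
At both times, \eqref{eq:excess} gives $\psi\le4K\gamma^2/\eta=4K\delta\gamma\le\gamma/8$. Since $|x(A)-x(B)|\le2\dist(A,B)$, any well nearest to $I_{t'}$ has $x>\zeta$, and any well nearest to $I_{t''}$ has $x<-\zeta$. By part (c), the former has label at most $2$ and the latter has label at least $T-2$.

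\emph{In between, the path stays near the wells.} By \eqref{eq:speed}, the process moves a distance of at most $3\lambda/8+\zeta\le\lambda/2$ during any interval of length at most $t_*$. Suppose that $\psi_t\ge\lambda$ for some $t\in[t',t'']$. Since $\psi_{t'}<\lambda/2$, we have $t-t_*>t'$. Moreover, $\psi\ge\lambda/2$ throughout $[t-t_*,t]$. Then \eqref{eq:drift} and \eqref{eq:excess} give
\[
x_t-x_{t-t_*}\ge\frac{\eta\lambda^2}{16K}-3\gamma^2-\zeta=4\gamma-3\gamma^2-\zeta>3\gamma,
\]
which contradicts \eqref{eq:band}. Hence $\psi_t<\lambda$ on $[t',t'']$.

\emph{The label changes slowly.} Divide $[t',t'']$ into $\lceil(t''-t')/t_*\rceil$ intervals of length at most $t_*$, and choose a nearest well at each endpoint. Consecutive wells are at distance at most $2\lambda+\lambda/2<1/K$. By part (b), their labels differ by at most $4$. Therefore
\[
T-4\le4\big\lceil(t''-t')/t_*\big\rceil,
\]
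and $\tau\ge t''-t'\ge t_*(T-8)/4\ge t_*T/8$.
\end{proof}

Taking $d=3$ and $T=\lfloor n^{\log n}\rfloor$ answers the question in the Introduction.

\begin{corollary}
For every $\eps>0$ there are constants $\Delta$ and $\rho>1$, connected $n$-node graphs $G_n$ with degrees at most $\Delta$ and CutWidth at least $(1-\eps)n\Delta/4$, and budgets $r_n=\Theta(n)$, defined for all large $n$, such that
\[
\tau^*(G_n,r)=\Theta\big(n^{\log n}\big)\qquad\text{uniformly over } r\in[r_n,\rho r_n].
\]
In particular, these graphs have no sharp threshold between polynomial and exponential extinction times.
\end{corollary}

By Theorem \ref{thm:window}, the order $\eps^2$ of the interval in Theorem \ref{thm:main} is the best possible when $T\to\infty$. The restriction to quasi-polynomial $T$ comes from the dimension of Reed--Muller codes of constant degree. We do not know whether times such as $\exp(\sqrt n)$ can persist over an interval of budgets in this regime, or whether the intermediate phase occurs for small degree bounds such as $\Delta=3$.

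\appendix
\section*{Appendix}

We record the standard concentration bound used in Section \ref{sec:window}. As there, the total transition rate is at most $3n$. Let $Z_t$ be a process that changes only at transitions of $I_t$, by an amount that is determined by the transition and is at most $1/n$ in absolute value. Its \emph{drift} $Z'_t$ is the sum, over the possible transitions at time $t$, of the rate times the change.

\begin{lemma}\label{lem:conc}
For all $\zeta,t_0>0$ there is a $c_2>0$ such that, under any policy and conditionally on the history up to any finite stopping time $\sigma$,
\[
\mathbb P\Big(\sup_{0\le t\le t_0}\Big|Z_{\sigma+t}-Z_\sigma-\int_\sigma^{\sigma+t}Z'_u\,du\Big|>\zeta\Big)\le2e^{-c_2n}.
\]
\end{lemma}

\begin{proof}
Let $N_t$ be the expression inside the absolute value. Since $e^z-1-z\le z^2$ for $|z|\le1$, the process $\exp(\lambda nN_t-3\lambda^2nt)$ is a supermartingale whenever $|\lambda|\le1$. Apply the maximal inequality with $\lambda=\pm\min\{1,\zeta/(6t_0)\}$. This gives the claim with $c_2=|\lambda|\zeta/2$.
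\end{proof}

\end{document}
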